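\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rnk}{\operatorname{rank}}

\title{Breakdown of the least quantile objective via counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bertsimas and Mazumder that the optimal value of
the Least Quantile of Squares (LQS) regression problem has finite sample
breakdown point $(n-q+1)/n$ for every dataset. We prove it in a few lines
from the definition of an order statistic. The outliers in our proof make
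the objective large at all coefficient vectors at once, so nothing needs to
be known about optimal solutions, not even that they exist. The argument
also covers (a) outliers that must respect the intercept, when $q\ge2$,
(b) arbitrary constraints on the coefficients and (c) trimmed sums of
squares. A separate short argument settles the case in which only the
responses may be corrupted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the linear model
\[
\y=\X\bb+\bm{\varepsilon}
\]
is fitted to observations $(y_i,\x_i)\in\R\times\R^p$, $i=1,\ldots,n$,
where $\x_i'$ is the $i$th row of $\X$. An intercept is represented by a
column of ones. Sort the residuals $r_i=y_i-\x_i'\bb$ so that
$|r_{(1)}|\le\cdots\le|r_{(n)}|$. For an integer $1\le q\le n$, the Least
Quantile of Squares (LQS) problem asks for a $\bb$ minimizing $|r_{(q)}|$.
Its optimal value is
\begin{equation}\label{eq:theta}
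\Theta(\y,\X)=\inf_{\bb\in\R^p}|r_{(q)}|.
\end{equation}
The choice $q=n-\lfloor n/2\rfloor$ gives the Least Median of Squares (LMS)
problem [\citet{R84}].

To measure the robustness of $\Theta$, let
\begin{equation}\label{eq:alpha}
\alpha(m)=\sup\,\bigl|\Theta(\tilde\y,\tilde\X)-\Theta(\y,\X)\bigr|,
\end{equation}
where $(\tilde\y,\tilde\X)$ ranges over the samples obtained by replacing
$m$ observations with arbitrary points of $\R\times\R^p$. A point may be
replaced by itself, so $\alpha$ is nondecreasing. The finite sample
breakdown point [\citet{DH83}] of $\Theta$ is
\begin{equation}\label{eq:eta}
\eta=\min\{m/n:\alpha(m)=\infty\}.
\end{equation}

\subsection*{Related work}

\citet{R84} found the breakdown point of the LMS coefficient vector for
data in general position. Under the same assumption, \citet{S93} described
LMS solutions as Chebyshev fits to subsamples.

\citet[Theorem~4.3]{BM14} turned from the coefficients to the optimal value
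and obtained $\eta=(n-q+1)/n$ with no assumption on the data. Their route
has three stages. They formulate LQS as a mixed integer optimization (MIO)
problem. From this they deduce that $\Theta$ is the smallest error of a
Chebyshev fit to $q$ observations. Finally, they examine how these fits
respond to contamination. The last stage leaves a step unjustified, as we
explain in Section~\ref{sec:compare}.

\citet{T22} gives the analogous formula for the optimal value of robust
subset selection, a sparse version of least trimmed squares. His proof is
modeled on that of Bertsimas and Mazumder.

\subsection*{Related approaches in robust statistics}

The devices we use have precedents. Bounding a trimmed objective by its
value at $\bb=\mathbf0$ is a standard step in breakdown proofs; see, for
example, \citet{ACG13} and \citet{RR26}. Widely and equally spaced outliers
are a classical way to make a univariate scale estimator explode
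[\citet{RC93}]. Breakdown of regression coefficients at a fixed design is
studied by \citet{MM99}. Our fixed design argument adapts the idea, familiar
from coding theory, of representing a coset by a vector with few nonzero
entries [\citet{CHLL97}].

\subsection*{What this paper is about}

Our subject is Theorem~4.3 of \citet{BM14}, which we regard as the main
theorem of that paper. We do not treat its algorithms. The difficulty in
forcing $\Theta$ to be large is that the fit can follow the outliers. We
remove the difficulty by choosing where the outliers sit. At the covariate
vector $\mathbf0$, the fit cannot move at all. At any other covariate
vector it can move, but it can be near only one of several well separated
responses. In either case it remains only to count the small residuals.

\subsection*{Contributions}

\begin{enumerate}
\item[(1)] We prove the breakdown theorem for all $n$, $p$, $q$ and all
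datasets, without any auxiliary result. The proof uses no MIO formulation,
no Chebyshev fits and no minimizers.
\item[(2)] We show that the same counting applies when the column of ones
cannot be corrupted, when $\bb$ is constrained, and when the objective is a
trimmed sum of squares.
\item[(3)] We show that if only responses may be corrupted, then the
formula holds exactly when $q>\rnk(\X)$.
\end{enumerate}

\subsection*{Structure of the paper}

Section~\ref{sec:main} contains the entire proof of the breakdown theorem,
followed by its extensions and a comparison with the original argument.
Section~\ref{sec:fixed} is a supplement on fixed designs, and
Section~\ref{sec:main} does not depend on it. Section~\ref{sec:concl}
concludes.

\section{Breakdown point for arbitrary datasets}\label{sec:main}

The only fact we need is the meaning of an order statistic:
\begin{equation}\label{eq:count}
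|r_{(q)}|\ge M\quad\iff\quad
\text{at most $q-1$ indices $i$ satisfy $|r_i|<M$}.
\end{equation}
Part (a) below is the theorem of Bertsimas and Mazumder, whose definition
of breakdown allows every entry of a replaced observation to change. As
their model has an intercept, one may prefer to require that the column of
ones stay intact. Part (b) covers this reading.

\begin{teo}\label{thm:main}
Let $(\y,\X)$ be any dataset and let $1\le q\le n$.
\begin{enumerate}
\item[\textup{(a)}] The breakdown point of $\Theta$ equals $(n-q+1)/n$.
\item[\textup{(b)}] If $q\ge2$, this remains true when the covariate
vectors of the replacements are confined to any set containing $\x_1$, such
as the set of vectors whose intercept entry is one.
\end{enumerate}
\end{teo}

\begin{proof}
If at most $n-q$ observations are replaced, at least $q$ remain. At
$\bb=\mathbf0$, their absolute residuals are at most $\|\y\|_\infty$. Hence
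$0\le\Theta(\tilde\y,\tilde\X)\le\|\y\|_\infty$, and $\alpha(n-q)<\infty$
in both parts. Now let $M>0$ be arbitrary. It suffices to replace the
$n-q+1$ observations $i=q,\ldots,n$ so that $|r_{(q)}|\ge M$ for every
$\bb$.

Part (a). Replace each of them by $(M,\mathbf0)$. Their residuals equal $M$
for every $\bb$, and there are only $q-1$ other observations. So
$|r_{(q)}|\ge M$ by \eqref{eq:count}.

Part (b). Replace observation $i$ by $(y_1+2iM,\,\x_1)$, so that
$r_i=r_1+2iM$ for every $\bb$. The residuals $r_1,r_q,\ldots,r_n$ are at
least $2M$ apart, so at most one lies in $(-M,M)$, and there are only $q-2$
other observations. So $|r_{(q)}|\ge M$ by \eqref{eq:count}.
\end{proof}

For LMS, the theorem gives the breakdown point $(\lfloor n/2\rfloor+1)/n$.

\begin{rem}
The condition $q\ge2$ in part (b) cannot be dropped. If $q=1$ and the column
of ones is kept, the intercept can fit one observation exactly. Then
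$\Theta=0$ on every corrupted sample, and breakdown never occurs.
\end{rem}

\subsection{Constrained and trimmed problems}

The outliers above work for every $\bb$, so restricting $\bb$ costs
nothing.

\begin{cor}\label{cor:ext}
Let $\mathcal B\subseteq\R^p$ be a nonempty set that does not depend on the
data. Both parts of Theorem~\ref{thm:main} hold with $\Theta$ replaced by
either of
\[
\inf_{\bb\in\mathcal B}|r_{(q)}|
\qquad\text{and}\qquad
\inf_{\bb\in\mathcal B}\sum_{i=1}^q r_{(i)}^2 .
\]
\end{cor}

\begin{proof}
For the first quantity, fix $\bb_0\in\mathcal B$ and repeat the proof with
$\bb_0$ and $\|\y-\X\bb_0\|_\infty$ in place of $\bb=\mathbf0$ and
$\|\y\|_\infty$. Since
$r_{(q)}^2\le\sum_{i=1}^q r_{(i)}^2\le q\,r_{(q)}^2$, the second quantity is
bounded on a family of samples if and only if the first is.
\end{proof}

A polyhedral $\mathcal B$ gives the constrained LQS problem (1.6) of
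\citet{BM14}. Taking $\mathcal B$ to be the vectors with at most $k$ nonzero
entries, with the trimmed objective, recovers the breakdown point in
\citet{T22}.

\subsection{Comparison with the original argument}\label{sec:compare}

To show that $n-q+1$ replacements suffice, \citet{BM14} observe that every
subsample $\I$ of size $q$ contains a replaced point $i_0$. They bound the
Chebyshev error on $\I$ from below by
$|\tilde y_{i_0}-\tilde\x_{i_0}'\bb_{\I}|$, where $\bb_{\I}$ is the
Chebyshev fit to the corrupted subsample, and assert that a suitable
$\tilde y_{i_0}$ makes this bound arbitrarily large.

This step needs a further argument, because $\bb_{\I}$ depends on
$\tilde y_{i_0}$. For instance, take
\[
n=q=3,\qquad \x_1=\x_2=(1,0)',\qquad \x_3=(1,1)'.
\]
The slope absorbs any change in $y_3$, and $\Theta=|y_1-y_2|/2$ however
large $y_3$ becomes. Moreover, when $q<n$, a single contamination has to
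work for all $\binom nq$ subsamples. Neither issue arises in the proof of
Theorem~\ref{thm:main}, where the contamination is written down before
$\bb$ is chosen.

\section{Breakdown point for fixed designs}\label{sec:fixed}

The original argument seeks to cause breakdown by moving responses. Although
Theorem~\ref{thm:main} does not require it, we determine here when this is
possible with $\X$ unchanged.

We first record the Chebyshev representation of
\citet[Theorem~4.1]{BM14}, with a routine direct proof in place of the one
by MIO. Write $(\y_{\I},\X_{\I})$ for the observations indexed by
$\I\subseteq\{1,\ldots,n\}$.

\begin{teo}\label{thm:cheb}
For every dataset, the infimum in \eqref{eq:theta} is attained and
\[
\Theta(\y,\X)=\min_{|\I|=q}\ \min_{\bb}\ \|\y_{\I}-\X_{\I}\bb\|_\infty .
\]
\end{teo}

\begin{proof}
We have $|r_{(q)}|=\min_{|\I|=q}\max_{i\in\I}|r_i|$. Take the infimum over
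$\bb$ and exchange it with the finite minimum over $\I$. Each inner infimum
is the distance from a point to a subspace of $\R^q$, so it is attained. A
minimizer for the best $\I$ attains \eqref{eq:theta}.
\end{proof}

\begin{teo}\label{thm:fixed}
Suppose that $\X$ is fixed and only responses may be replaced.
\begin{enumerate}
\item[\textup{(a)}] If $q\le\rnk(\X)$, then $\Theta(\y,\X)=0$ for every
$\y$, and breakdown never occurs.
\item[\textup{(b)}] If $q>\rnk(\X)$, then the breakdown point of $\Theta$
equals $(n-q+1)/n$ for every $\y$.
\end{enumerate}
\end{teo}

\begin{proof}
Abbreviate $\Theta(\mathbf v)=\Theta(\mathbf v,\X)$. By
Theorem~\ref{thm:cheb}, $\Theta(\mathbf v)=0$ if and only if
$\mathbf v-\X\bb$ has at least $q$ zero entries for some $\bb$. Thus the
zero set of $\Theta$ is the union of the subspaces
\[
L_{\I}=\{\mathbf v\in\R^n:\mathbf v_{\I}\in\operatorname{range}(\X_{\I})\},
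\qquad |\I|=q .
\]

Part (a). Let $\I$ index $q$ linearly independent rows of $\X$. Then
$L_{\I}=\R^n$.

Part (b). The bound $\alpha(n-q)<\infty$ follows from
Theorem~\ref{thm:main}. For the other direction, every $L_{\I}$ is now a
proper subspace, and finitely many proper subspaces cannot cover $\R^n$.
Hence there are vectors $\mathbf v$ with $\Theta(\mathbf v)>0$. Choose one
with the fewest nonzero entries; it is not $\mathbf0$, since
$\Theta(\mathbf0)=0$. Setting one of its nonzero entries to zero gives a
vector $\mathbf u$ with $\Theta(\mathbf u)=0$, so $\mathbf u-\X\mathbf b$
has at least $q$ zero entries for some $\mathbf b$. Therefore
$\mathbf w=\mathbf v-\X\mathbf b$ has at least $q-1$ zero entries.
Translating $\bb$ shows that $\Theta(\mathbf w)=\Theta(\mathbf v)>0$.

For $M>0$, the vector $\y+M\mathbf w$ differs from $\y$ in at most $n-q+1$
entries. Adding $\y$ to a response vector changes each absolute residual,
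and hence $|r_{(q)}|$, by at most $\|\y\|_\infty$. Rescaling $\bb$ gives
$\Theta(M\mathbf w)=M\Theta(\mathbf w)$. Consequently,
\[
\Theta(\y+M\mathbf w)\ge M\Theta(\mathbf w)-\|\y\|_\infty\to\infty
\qquad\text{as } M\to\infty. \qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived the breakdown point of the optimal LQS value by counting
small residuals. Three points emerge.
\begin{enumerate}
\item[(1)] The formula $(n-q+1)/n$ follows, for every dataset, from one
trial coefficient vector and one explicit contamination.
\item[(2)] The same reasoning handles a protected intercept (for $q\ge2$),
constraints on the coefficients and trimmed sums of squares.
\item[(3)] For unconstrained LQS with a fixed design, the design matters
only through its rank. The formula persists if $q>\rnk(\X)$, and the optimal
value vanishes identically otherwise.
\end{enumerate}

\end{document}
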